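# The almost sure invariance principle for the empirical process of an exchangeable dissociated array, at every order of degeneracy

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We prove an almost sure invariance principle for the empirical distribution function of an exchangeable dissociated array of any fixed order $m$. No regularity is assumed, and the array may be degenerate. If the fluctuations have order $n^{-r/2}$, they are approximated, uniformly on the line, by multiple integrals of independent Kiefer processes with error $O(n^{-(r+1)/2}(\log n)^c)$, where $c=c(m)$. For each $r\le m$ there are arrays for which the power of $n$ cannot be improved. The proof rests on a coupling inequality for random vectors that does not depend on their dimension.

*Key-words:* exchangeable arrays, empirical process, random graphs, almost sure invariance principle.

RÉSUMÉ. — Nous établissons un principe d'invariance presque sûr pour la fonction de répartition empirique d'un tableau échangeable dissocié d'ordre fixé, dégénéré ou non. L'erreur relative est au plus $n^{-1/2}$, à un facteur logarithmique près, et cette puissance de $n$ est optimale dans la classe considérée.

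## 1. INTRODUCTION

Silverman [25] [26] studied the empirical distribution function of a real array $Y_{\mathbf i}$ indexed by the $m$-tuples $\mathbf i=(i_1,\dots,i_m)$ of distinct positive integers. Such an array is *exchangeable* if relabelling the integers preserves its law. It is *dissociated* if subarrays on disjoint sets of labels are independent. By the Aldous–Hoover theorem ([13], Chapter 7), arrays with both properties have the form

$$Y_{\mathbf i}=g\big(\xi_{\{i_a:\,a\in A\}}:\ \emptyset\ne A\subset\{1,\dots,m\}\big),\tag{1.1}$$

where $g$ is measurable and the $\xi_A$ are independent and uniform on $[0,1]$. Put

$$\mu_n(t)=\frac{(n-m)!}{n!}\operatorname{card}\{\mathbf i:\ i_1,\dots,i_m\le n,\ Y_{\mathbf i}\le t\},\qquad \mu(t)=\mathbb E\mu_n(t).$$

When $g$ involves only the variables $\xi_{\{i\}}$, this is Serfling's [24] distribution function of U-statistic structure. For that case Dehling, Denker and Philipp [10] approximated $n(\mu_n-\mu)$ almost surely by a Gaussian process, with error $O(n^{1/2-\lambda})$, $\lambda=1/2400$. They keep only the linear term of the Hoeffding expansion, so their approximating process is zero when that term vanishes.

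Degenerate arrays show a phenomenon which U-statistics with a fixed kernel do not. For independent signs $\epsilon_{ij}$, the sum $\sum\epsilon_{ij}\epsilon_{jk}\epsilon_{ki}$ is a completely degenerate cubic, and yet it is asymptotically normal. Janson and Nowicki [12] found the limit law of a general statistic of vertex and edge variables. It is a polynomial in Gaussian variables, to which every connected pattern contributes new ones. An invariance principle therefore has to construct Gaussian processes beyond those that approximate the empirical processes of the $\xi_A$.

We carry out this construction for all arrays (1.1), uniformly in $t$, with relative error $n^{-1/2}(\log n)^c$. We do not optimize $c$. For $m=1$, Komlós, Major and Tusnády [16] obtained $c=2$.

Almost sure approximations of degenerate U-statistics go back to [9]; see [5] for a recent one of order two. For arrays, Davezies, D'Haultfœuille and Guyonvarch [8] prove weak convergence of empirical processes on the scale $n^{-1/2}$. Cattaneo, Feng and Underwood [6] couple kernel density estimators with Gaussian processes when $m=2$. Distributional results under degeneracy appear in [4], [14] and [18], with rates for finitely many centred subgraph counts in [14]. We know of no published almost sure approximation with a rate for general degenerate arrays.

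Our coupling inequalities strengthen, for fixed degree and under our moment conditions, the distributional invariance principles of Rotar [23] and Mossel, O'Donnell and Oleszkiewicz [20]; see also [11]. Several ideas in the proof are borrowed. Stein identities were turned into couplings by Chatterjee [7] and by Ledoux, Nourdin and Peccati [17]. Measuring influences in Euclidean norm after a dyadic encoding comes from discrepancy theory [3] [19]. The separating sets of Section 5 form a superimposed code [15].

## 2. NOTATION AND STATEMENT OF RESULTS

Write $[n]=\{1,\dots,n\}$. Let $\Omega_j=[0,1]^{2^j-1}$, with Lebesgue measure and with coordinates indexed by the non-empty subsets of $[j]$. If $|S|=j$, we regard $\xi^S=(\xi_A)_{\emptyset\neq A\subset S}$ as a point of $\Omega_j$ through the increasing bijection $[j]\to S$. A *kernel of order $j$* is a measurable function $h$ on $\Omega_j$ which is invariant under permutations of $[j]$. We put

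$$U_n(h)=\sum_{S\subset[n],\ |S|=j}h(\xi^S).$$

A *hypergraph* $G$ is a finite non-empty collection of finite non-empty subsets of $\mathbb N$. Their union is its vertex set $V(G)$. Its components are the classes of the equivalence relation generated by $A\cap A'\ne\emptyset$. A square integrable function $F$ of finitely many $\xi_A$ has the orthogonal Hoeffding expansion

$$F=\mathbb EF+\sum_GF_G,\qquad F_G=\sum_{G'\subset G}(-1)^{|G\setminus G'|}\,\mathbb E(F\mid\xi_A,\ A\in G').\tag{2.1}$$

Let $f$ be a square integrable kernel of order $r$, and let $\mathbf j=(j_1,\dots,j_k)$ be positive integers with sum $r$. Cut $[r]$ into consecutive intervals $S_1,\dots,S_k$ of these lengths. Define $f_{\mathbf j}(\xi^{S_1},\dots,\xi^{S_k})$ as the sum of the terms $f(\xi^{[r]})_G$ over those $G$ whose components have the vertex sets $S_1,\dots,S_k$.

By a Kiefer process on $\Omega_j$ we mean a centred Gaussian process $K_j(\phi,s)$, $\phi\in L^2(\Omega_j)$, $s\ge0$, with covariance $(s\wedge s')\operatorname{Cov}(\phi,\phi')$. Given independent Kiefer processes $K_1,\dots,K_m$, set

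$$\Gamma_n(f)=\sum_{k=1}^r\frac1{k!}\sum_{j_1+\dots+j_k=r}\int f_{\mathbf j}(x_1,\dots,x_k)\prod_{l=1}^kK_{j_l}\Big(dx_l,\tbinom n{j_l}\Big).\tag{2.2}$$

These are Wiener–Itô integrals. Thus $\phi_1\otimes\dots\otimes\phi_k$ is sent to the Wick product of the variables $K_{j_l}(\phi_l,\binom n{j_l})$, and the map is extended by linearity and continuity.

Now let $h_t$, $t\in\mathbb R$, be kernels of order $m$, not all a.e. constant, such that

$$t\mapsto h_t(x)\ \text{ is a distribution function for every }x\in\Omega_m.\tag{2.3}$$

Put $\mu_n(t)=\binom nm^{-1}U_n(h_t)$ and $\mu(t)=\mathbb E\mu_n(t)$. The function $\mu_n$ of Section 1 is obtained by symmetrizing $1\{g\le t\}$. The *rank* is the least $r$ such that

$$f_t(\xi^{[r]})=\mathbb E\big(h_t(\xi^{[m]})\mid\xi^{[r]}\big)-\mu(t)$$

is non-zero in $L^2$ for some $t$. For such $t$, the standard deviation of $\mu_n(t)$ has exact order $n^{-r/2}$. We use the right-continuous version of $t\mapsto\Gamma_n(f_t)$, whose existence is checked in Section 6, and put

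$$R_n=\sup_{t\in\mathbb R}\Big|\mu_n(t)-\mu(t)-\tbinom mr\tbinom nr^{-1}\Gamma_n(f_t)\Big|.$$

**THEOREM 1.** — *Let $(h_t)$ satisfy (2.3) and have rank $r$. On an extension of the probability space there are independent Kiefer processes $K_1,\dots,K_m$ such that, for all $n\ge m$ and $x\ge1$,*

$$\mathbb P\big(R_n>Cn^{-(r+1)/2}(x+\log n)^c\big)\le e^{-x}.\tag{2.4}$$

*The constants $C$ and $c$ depend only on $m$. In particular,*

$$R_n=O\big(n^{-(r+1)/2}(\log n)^c\big)\quad\text{a.s.}$$

The rank $r$ and the leading kernel $f$ of a single kernel $h$ are defined in the same way.

**COROLLARY 2.** — *If $h$ is a bounded kernel of order $m$, not a.e. constant, then the Kiefer processes can be chosen so that*

$$U_n(h)-\mathbb EU_n(h)=\tbinom{n-r}{m-r}\Gamma_n(f)+O\big(n^{m-(r+1)/2}(\log n)^c\big)\quad\text{a.s.}$$

*Remark.* — This covers the number of copies, induced or not, of a fixed graph in the growing random graph sampled from any graphon. For $r=2$,

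$$\Gamma_n(f)=K_2\big(f_{(2)},\tbinom n2\big)+\tfrac12\iint f_{(1,1)}(x,y)\,K_1(dx,n)K_1(dy,n),$$

which gives an almost sure form, with a rate, of the limit theorem in [4]. For any $r$, if only connected hypergraphs occur in $f$, then $\Gamma_n(f)$ is a Brownian motion evaluated at time $\|f\|_2^2\binom nr$.

Particular arrays, such as those with independent entries, may admit a better rate. Over the whole class, however, the power of $n$ in Theorem 1 is exact.

**PROPOSITION 3.** — *For $1\le r\le m$ there are $\delta>0$ and an array (1.1) of rank $r$, with $\Gamma_n(f_t)$ Gaussian, such that under every coupling*

$$\mathbb P\big(\max(R_n,R_{n+1})\ge\delta n^{-(r+1)/2}\big)\ge\tfrac14,\qquad n\ge m.$$

We deduce Theorem 1 from an inequality in which exchangeability plays no role. List the $j$-element subsets of $\mathbb N$ in order of increasing maximum. If $S$ is the $s$-th one, put $W_S=K_j(\cdot,s)-K_j(\cdot,s-1)$. The $W_S$ are independent, and

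$$K_j\big(\cdot,\tbinom nj\big)=\sum_{S\subset[n],\,|S|=j}W_S.\tag{2.5}$$

**DEFINITION 4.** — Let $F=\sum_GF_G$, with $|V(G)|\le m$. If the components of $G$ have vertex sets $S_1,\dots,S_k$, write $F_G=\phi(\xi^{S_1},\dots,\xi^{S_k})$ and set

$$F_G^W=\int\phi\,dW_{S_1}\cdots dW_{S_k},\qquad F^W=\sum_GF_G^W.$$

Below, $|\cdot|$ is the Euclidean norm and $\|F\|_p$ is the $L^p$-norm of $|F|$. For an $\mathbb R^N$-valued $F$, a unit vector $\theta$ and $\beta>0$, we write

$$v(\theta)=\|\langle\theta,F\rangle\|_2,\qquad \ell_\theta(\beta)=\beta\log^2\big(e+v(\theta)/\beta\big).$$

**THEOREM 5.** — *Let $F=\sum_GF_G$ be a finite sum with values in $\mathbb R^N$, where $|V(G)|\le m$. Put $M=2^m$ and suppose that*

$$\Big(\sum_{G:\ i\in V(G)}\|F_G\|_\infty^2\Big)^{1/2}\le\beta(\log ei)^{-4M},\qquad i\ge1.\tag{2.6}$$

*Then the laws of $F$ and $F^W$ have a coupling such that, for all unit vectors $\theta$ and all $p\ge2$,*

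$$\|\langle\theta,F-F^W\rangle\|_p\le Cp^c\,\ell_\theta(\beta).$$

*The constants depend only on $m$.*

This will follow by repeated use of a result on independent variables. Let $X_0,X_1,\dots,X_n$ be independent elements of Polish spaces. Consider

$$F=\sum_{S\subset[n],\ |S|\le M}f_S\big(X_0,(X_i)_{i\in S}\big),\tag{2.7}$$

where $f_S$ is $\mathbb R^N$-valued, has moments of all orders, and has mean zero in each $X_i$, $i\in S$. Let $B_1,\dots,B_n$ be isonormal Gaussian processes on the centred square integrable functions of $X_1,\dots,X_n$, independent of each other and of $X_0$. Define $F^B$ by the linear isometry

$$\phi_0(X_0)\prod_{i\in S}\phi_i(X_i)\longmapsto\phi_0(X_0)\prod_{i\in S}B_i(\phi_i).$$

**THEOREM 6.** — *Let $M\ge1$, let $F$ be as in (2.7), and suppose that*

$$\Big(\sum_{S\ni i}\|f_S\|_q^2\Big)^{1/2}\le\beta q^M(\log ei)^{-3M},\qquad i\in[n],\ q\ge2.\tag{2.8}$$

*Then the laws of $F$ and $F^B$ have a coupling such that $\|\langle\theta,F-F^B\rangle\|_p\le Cp^c\ell_\theta(\beta)$ for all unit vectors $\theta$ and all $p\ge2$. The constants depend only on $M$.*

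From now on $p\ge2$, and $a\ll b$ means $a\le Cp^cb$ with constants depending only on $M$, or on $m$.

## 3. TWO INEQUALITIES ON GAUSSIAN SPACE

In this section $\mathbb R^d$ carries the standard Gaussian measure. Functions take values in finite-dimensional Euclidean spaces, and tensors carry the Hilbert–Schmidt norm. Let $D$ be the gradient, and put

$$\delta u=\sum_j(x_j-\partial_j)u_j,\qquad L=\delta D,\qquad \|f\|_{k,p}=\sum_{l=0}^k\|D^lf\|_p.$$

We use hypercontractivity, $\|f\|_p\le p^{k/2}\|f\|_2$ for polynomials of degree at most $k$. We also use Meyer's inequalities ([21], Section 1.5): for $k=1,2$,

$$\|f\|_{k,p}\ll\|(1+L)^{k/2}f\|_p\ll\|f\|_{k,p},\qquad\|\delta u\|_{k-1,p}\ll\|u\|_{k,p}.\tag{3.1}$$

We recall why their constants are polynomial in $p$. Negative powers of $L$ are taken to vanish on constants. The Riesz transform $\mathcal R=DL^{-1/2}$ has norm at most $2p$ on $L^p$ and on $L^{p/(p-1)}$ (Arcozzi [2]). Pairing with an independent Gaussian vector extends this to vector-valued functions, at the cost of a factor $C\sqrt p$. We have $DL=(1+L)D$, and $(L/(1+L))^{1/2}$ has norm at most 2 by the binomial series. Hence

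$$\mathcal R_1=D(1+L)^{-1/2},\qquad DL^{-1}=(1+L)^{-1/2}\mathcal R,\qquad D^2L^{-1}=\mathcal R_1\mathcal R$$

have norms $\ll1$ on both spaces. This gives the first inequality of (3.1). The others follow from $D\delta u=u+\delta Du$ and the dualities

$$\mathbb E\langle\delta u,z\rangle=\mathbb E\langle u,DL^{-1}z\rangle+\mathbb E\langle Du,D^2L^{-1}z\rangle,$$

$$\mathbb E\langle(1+L)^{1/2}f,z\rangle=\mathbb E\langle f,(1+L)^{-1/2}z\rangle+\mathbb E\langle Df,\mathcal R_1z\rangle.$$

Mehler's formula and Bessel's inequality give $|De^{-tL}z|^2\le(2t)^{-1}e^{-tL}|z|^2$. Since $(\tau+L)^{-1}=\int_0^\infty e^{-\tau t}e^{-tL}dt$, it follows that

$$\|f\|_p\le\tau^{-1}\|(\tau+L)f\|_p,\qquad\|f\|_{1,p}\le3\tau^{-1/2}\|(\tau+L)f\|_p,\qquad\tau\ge1.\tag{3.2}$$

**LEMMA 7.** — *Let $E$ be a Euclidean space, and let the linear map $J(x):\mathbb R^d\to E$ depend polynomially on $x$. Suppose that*

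$$\partial_iJ=\Sigma_iJ,\qquad LJ=\Lambda J,\tag{3.3}$$

*where $\Sigma_i$ and $\Lambda$ are constant operators on $E$ with $\sum_i|\Sigma_iy|^2\le|y|^2$, $\Lambda=\Lambda^T$ and $\|\Lambda\|_{op}\le M$. Let $\Pi(x)$ be the orthogonal projection of $\mathbb R^d\oplus E$ onto the graph $\{(J(x)^T\alpha,\alpha):\alpha\in E\}$. Then*

$$\|\Pi f\|_{k,p}\ll\|f\|_{k,p},\qquad k=1,2.$$

*Remark.* — The bound does not involve the size of $J$, so it holds uniformly for all multiples of $J$.

*Proof.* The function $\Pi$ is smooth, with derivatives of polynomial growth. By density we may take $f$ to be a polynomial, so that all norms below are finite.

Put $B\alpha=\Lambda\alpha-2\sum_i\Sigma_i^T\partial_i\alpha$ and $\mathcal B(w,\alpha)=(0,B\alpha)$. The product rule and (3.3) give

$$L(J^T\alpha)=J^T(L+B)\alpha.$$

So $L+\mathcal B$ preserves the class of functions with values in the graph, that is, $(1-\Pi)(L+\mathcal B)\Pi=0$. Taking adjoints gives $\Pi(L+\mathcal B^*)(1-\Pi)=0$. Hence

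$$[L,\Pi]=(1-\Pi)L\Pi-\Pi L(1-\Pi)=\Pi\mathcal B^*(1-\Pi)-(1-\Pi)\mathcal B\Pi.$$

We have $|B\alpha|\le M|\alpha|+2|D\alpha|$ and $B^*\alpha=\Lambda\alpha-2\delta((\Sigma_i\alpha)_i)$. By (3.1) there is $H$, with $1\le H\ll1$, such that

$$\|[L,\Pi]f\|_p\le H\big(\|f\|_{1,p}+\|\Pi f\|_{1,p}\big).$$

Apply (3.2) to $\Pi f$. Since $\Pi$ is a pointwise contraction,

$$\|\Pi f\|_{1,p}\le3\tau^{-1/2}\big(\|(\tau+L)f\|_p+H\|f\|_{1,p}+H\|\Pi f\|_{1,p}\big).$$

For $\tau\ge\tau_0=36H^2$ the last term can be absorbed, and $\|\Pi f\|_{1,p}\le9\tau^{-1/2}\|(\tau+L)f\|_p$. For $1\le\tau\le\tau_0$ we have $\|(\tau_0+L)f\|_p\le(\tau_0/\tau)\|(\tau+L)f\|_p$. Therefore

$$\|[L,\Pi]f\|_p\ll\tau^{-1/2}\|(\tau+L)f\|_p,\qquad\tau\ge1.\tag{3.4}$$

With $\tau=1$ and (3.1), this proves the case $k=2$.

For $k=1$ put $z=(1+L)^{1/2}f$ and $\mathcal G_\tau=(\tau+L)^{-1}$. We use

$$(1+L)^{-1/2}=\frac1\pi\int_1^\infty\mathcal G_\tau\frac{d\tau}{\sqrt{\tau-1}},\qquad\Pi\mathcal G_\tau-\mathcal G_\tau\Pi=\mathcal G_\tau[L,\Pi]\mathcal G_\tau.$$

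By (3.2) and (3.4), $\|\mathcal G_\tau[L,\Pi]\mathcal G_\tau z\|_{1,p}\ll\tau^{-1}\|z\|_p$. Integrating, we obtain

$$\|\Pi f\|_{1,p}\ll\|(1+L)^{-1/2}\Pi z\|_{1,p}+\|z\|_p\ll\|z\|_p\ll\|f\|_{1,p}.\qquad\square$$

A polynomial is *multi-affine* if it has degree at most one in each variable. Fix a function $\rho$ on $\mathbb R$, put $\kappa(x)=x\rho(x)-\rho'(x)$, and assume that $\rho$, $\rho'$ and $\kappa$ are bounded and Lipschitz. Constants may depend on $\rho$; only three fixed functions $\rho$ will be used.

**LEMMA 8.** — *Let $F:\mathbb R^d\to\mathbb R^N$ be multi-affine of degree at most $M$, with homogeneous parts $F^{(k)}$. Define a matrix $J$ through its columns*

$$Je_j=\big(D^l\partial_jF^{(k)}\big)_{0\le l<k\le M},$$

*and let $\bar J=\max_j|Je_j|$. There is a function $\Phi:\mathbb R^d\to\mathbb R^N$, depending measurably on $F$, such that*

$$\sum_j\mathbb E\,\kappa(x_j)\,\partial_j^2(\phi\circ F)=\mathbb E\langle\nabla\phi(F),\Phi\rangle,\qquad\phi\in C_c^\infty(\mathbb R^N).\tag{3.5}$$

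*For every unit vector $\theta$, with $v^2=\operatorname{Var}\langle\theta,F\rangle$, it satisfies*

$$\|\langle\theta,\Phi\rangle\|_p\ll(1+\|\bar J\|_{2p})\log(1+v).\tag{3.6}$$

*Proof.* The columns of $J$ lie in $E=\bigoplus_{l<k}\mathbb R^N\otimes(\mathbb R^d)^{\otimes l}$. Let $(\Sigma_iy)_{l,k}$ be the slice of $y_{l+1,k}$ with last index $i$, or zero if $l+1=k$. Let $\Lambda$ multiply $y_{l,k}$ by $k-l-1$. A homogeneous multi-affine polynomial is an eigenfunction of $L$, with eigenvalue its degree. Hence the hypotheses of Lemma 7 hold. Moreover,

$$\partial_j(Je_j)=0,\qquad|D(Je_j)|\le\bar J,\qquad|D^2(Je_j)|\le\bar J.\tag{3.7}$$

For $\sigma\ge1$ put

$$Q_\sigma=\sigma^2(\sigma^2+J^TJ)^{-1},\qquad P_\sigma=1-Q_\sigma,\qquad T_\sigma=\sigma^{-1}JQ_\sigma.$$

Then $P_\sigma=\sigma^{-1}J^TT_\sigma=\sigma^{-1}T_\sigma^TJ$. The matrices $P_\sigma$, $T_\sigma$ and $T_\sigma^T$ are blocks of the projection $\Pi$ associated with $J/\sigma$. By Lemma 7, multiplication by any of them, or by $Q_\sigma$, has norm $\ll1$ for $\|\cdot\|_{1,p}$ and for $\|\cdot\|_{2,p}$.

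Let $\Delta=\operatorname{diag}(\kappa(x_j))$ and

$$\Theta=(1+P_1)\Delta Q_1+4\int_1^\infty P_\sigma\Delta P_\sigma Q_\sigma\,\frac{d\sigma}\sigma.$$

The symmetric part of the first term is $\Delta-P_1\Delta P_1$. Since $\sigma\partial_\sigma P_\sigma=-2P_\sigma Q_\sigma$, that of the second is $P_1\Delta P_1$. So $\Theta$ has symmetric part $\Delta$. As $\partial_j^2F=0$,

$$\sum_j\kappa(x_j)\partial_j^2(\phi\circ F)=\sum_{a,b}\partial_a\partial_b\phi(F)\,\langle DF_b,\Theta DF_a\rangle=\sum_a\big\langle D(\partial_a\phi(F)),\Theta DF_a\big\rangle.$$

We put $\Phi_a=\delta(\Theta DF_a)$. Both (3.5) and (3.6) will follow once we bound $\|\Theta Df\|_{1,p}$ for $f=\langle\theta,F\rangle$.

We have $Df=J^T\hat\theta$ for a constant vector $\hat\theta$ of length $\sqrt M$. Thus $w_\sigma=Q_\sigma Df$ also equals $\sigma T_\sigma^T\hat\theta$. These two expressions, with hypercontractivity, give

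$$\|w_\sigma\|_{2,2p}\ll\min(\sigma,v).\tag{3.8}$$

In particular $\|(1+P_1)\Delta w_1\|_{1,p}\ll\min(1,v)$.

Next put $a=P_\sigma w_\sigma=J^T\alpha$, where $\alpha=\sigma^{-1}T_\sigma w_\sigma$. By (3.7), $\partial_ja_j=\langle Je_j,\partial_j\alpha\rangle$. Therefore

$$J\Delta a=\delta u+Jz,\qquad\text{where}\quad u_j=\rho(x_j)a_jJe_j,\quad z_j=\rho(x_j)\langle Je_j,\partial_j\alpha\rangle.$$

By (3.7) and Hölder's inequality,

$$\|u\|_{2,p}\ll\|\bar J\|_{2p}\|a\|_{2,2p},\qquad\|z\|_{1,p}\ll\|\bar J\|_{2p}\|\alpha\|_{2,2p}.$$

Since $P_\sigma\Delta a=\sigma^{-1}T_\sigma^T\delta u+P_\sigma z$, Lemma 7, (3.1) and (3.8) yield

$$\|P_\sigma\Delta P_\sigma w_\sigma\|_{1,p}\ll\|\bar J\|_{2p}\min(1,v/\sigma).$$

Integration against $d\sigma/\sigma$ gives $\|\Theta Df\|_{1,p}\ll(1+\|\bar J\|_{2p})\log(1+v)$. Now apply (3.1). $\square$

## 4. PROOF OF THEOREM 6

Say that two laws are *joined at cost $\varepsilon$* if they have a coupling $(Y,Y')$ with $\|\langle\theta,Y-Y'\rangle\|_p\ll\ell_\theta(\varepsilon)$ for all $\theta$ and $p$. Couplings can be glued along a common marginal, and the bounds then add. Such bounds also pass to weak limits, by tightness and Fatou's lemma. To sum them we use

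$$\ell_\theta(a\beta)\le a\big(1+\log^+(1/a)\big)^2\ell_\theta(\beta).\tag{4.1}$$

**LEMMA 9.** — *Every sum (2.7) satisfies $\|F\|_q^2\le\sum_S(q-1)^{|S|}\|f_S\|_q^2$ for $q\ge2$.*

*Proof.* If $\mathbb E(Y'\mid Y)=0$, then $\|Y+Y'\|_q^2\le\|Y\|_q^2+(q-1)\|Y'\|_q^2$ (Rio [22]). Pairing with an independent Gaussian vector extends this to vectors. Split the sum according to whether $n\in S$, and use induction on $n$, absorbing $X_n$ into $X_0$. $\square$

We first replace scalar variables. Let $\eta_1,\dots,\eta_d$ have a fixed two-point law with mean 0 and variance 1. Let the $Z_j$ be standard normal and the $\zeta_j$ Bernoulli with parameter $s$, all these variables being independent. Put $y_j^s=Z_j$ if $\zeta_j=1$, and $y_j^s=\eta_j$ otherwise.

**PROPOSITION 10.** — *Let $F:\mathbb R^d\to\mathbb R^N$ be multi-affine of degree at most $M$. Its coefficients may be random, provided they have all moments and are independent of $(\eta,Z,\zeta)$. Suppose that*

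$$\|\partial_jF(y^s)\|_q\le\varepsilon q^{2M}(\log ej)^{-3M},\qquad j\le d,\ q\ge2,\ 0\le s\le1.\tag{4.2}$$

*Then $F(\eta)$ and $F(Z)$ are joined at cost $\varepsilon$, with constants that may also depend on the law of $\eta_1$.*

Here $v(\theta)=\|\langle\theta,F(y^s)\rangle\|_2$, which does not depend on $s$.

*Proof.* By scaling, assume $\varepsilon=1$. Let $\varphi$ be the standard normal density, and put

$$k(x)=\mathbb E(Z_1-x)_+-\mathbb E(\eta_1-x)_+,\qquad\kappa=k/\varphi,\qquad\rho(x)=\varphi(x)^{-1}\int_x^\infty k.$$

The first two moments of $Z_1$ and $\eta_1$ agree. Hence $\int k=0$, and

$$\mathbb E\psi(Z_1)-\mathbb E\psi(\eta_1)=\mathbb E\kappa(Z_1)\psi''(Z_1)$$

for smooth $\psi$ with bounded second derivative. Also $\kappa=x\rho-\rho'$. The function $k$ is Lipschitz, and for large $|x|$,

$$\kappa(x)=\int_0^\infty ue^{-|x|u-u^2/2}du,\qquad\rho(x)=\frac{\operatorname{sign}x}2\int_0^\infty u^2e^{-|x|u-u^2/2}du.$$

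So $\rho$ is admissible in Lemma 8.

Condition on $\eta$, $\zeta$ and the coefficients. Then $F(y^s)$ is a multi-affine polynomial in those $Z_j$ for which $\zeta_j=1$. Let $J$ and $\Phi^s$ be given by Lemma 8, with $\Phi^s=0$ if there is no such $j$. Differentiating in $s$ gives

$$\frac d{ds}\mathbb E\phi(F(y^s))=\frac1s\sum_j\mathbb E\,\zeta_j\kappa(Z_j)\,\partial_j^2(\phi\circ F)(y^s)=\mathbb E\big\langle\nabla\phi(F(y^s)),\Phi^s/s\big\rangle.\tag{4.3}$$

We estimate the two factors in (3.6). Set $Je_j=0$ if $\zeta_j=0$. Conditional hypercontractivity and orthogonality of the homogeneous parts give

$$\|Je_j\|_q\le Cq^{M/2}\|\partial_jF(y^s)\|_q.$$

With $q_j=2p+\log j$, (4.2) shows that $\|Je_j\|_{q_j}\le H:=Cp^{3M}$. Since

$$(\bar J/H)^{2p}\le e^{4p}+\sum_jj^{-2}\big(|Je_j|/H\big)^{q_j},$$

we obtain $\|\bar J\|_{2p}\ll1$.

Let $v_s^2$ be the conditional variance of $\langle\theta,F(y^s)\rangle$. The variable $\partial_jF(y^s)$ is independent of $\zeta_j$, so the Gaussian Poincaré inequality gives

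$$\mathbb Ev_s^2\le s\sum_j\mathbb E\langle\theta,\partial_jF(y^s)\rangle^2\le sMv(\theta)^2.$$

Put $a=1/(p\log(e+v(\theta)))$. We have $\log(1+x)\le x^a/a$ and $pa\le1$. By Jensen's inequality,

$$\|\log(1+v_s)\|_{2p}\le a^{-1}(\mathbb Ev_s^2)^{a/2}\le Ca^{-1}s^{a/2}.$$

Now (3.6) and the Cauchy–Schwarz inequality yield

$$\|\langle\theta,\Phi^s\rangle\|_p\ll a^{-1}s^{a/2}.\tag{4.4}$$

We use the superposition principle ([1], Theorem 8.2.1). Suppose that a weakly continuous curve of laws $\nu_s$ on $\mathbb R^N$ solves $\partial_s\nu_s+\operatorname{div}(b_s\nu_s)=0$, and that $\int_0^1\!\int|b_s|^q\,d\nu_s\,ds<\infty$ for some $q>1$. Then there is an absolutely continuous random path $Y_s$ with marginals $\nu_s$ such that $\dot Y_s=b_s(Y_s)$ for almost all $s$.

By (4.3), the laws of $F(y^s)$ solve this equation with $b_s(z)=\mathbb E(\Phi^s/s\mid F(y^s)=z)$. The variable $\Phi^s$ is bounded in $L^6$ and vanishes outside an event of probability at most $sd$. Hence $\mathbb E|\Phi^s/s|^{3/2}=O(s^{-3/4})$, and the principle applies. By Minkowski's and Jensen's inequalities and (4.4),

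$$\|\langle\theta,Y_1-Y_0\rangle\|_p\le\int_0^1\|\langle\theta,\Phi^s\rangle\|_p\frac{ds}s\ll a^{-2}\ll\log^2(e+v(\theta)).\qquad\square$$

We turn to Theorem 6. The idea is to replace each observation, repeatedly, by a signed combination of three independent copies. Let

$$(\lambda_1,\lambda_2,\lambda_3)=(-\tfrac13,\tfrac23,\tfrac23),\qquad\lambda_\omega=\lambda_{\omega_1}\cdots\lambda_{\omega_k}\quad\text{for }\omega\in\{1,2,3\}^k.$$

Then $\sum_\omega\lambda_\omega^2=1$ and $|\lambda_\omega|\le(2/3)^k$. With independent copies $X_{i\omega}$ of $X_i$, define

$$F^k=\sum_S\ \sum_{(\omega^i)_{i\in S}}\Big(\prod_{i\in S}\lambda_{\omega^i}\Big)f_S\big(X_0,(X_{i\omega^i})_{i\in S}\big),$$

where each $\omega^i$ runs through $\{1,2,3\}^k$. The map $F\mapsto F^k$ is an $L^2$-isometry, and $F^0$ has the law of $F$.

As $k\to\infty$, $F^k$ converges in law to $F^B$. For finite sums of product kernels this follows from Lindeberg's theorem, and the isometry extends it to all kernels. By (4.1), it remains to join $F^k$ and $F^{k+1}$ at cost $C\beta(3/4)^k$.

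Number the pairs $(i,\omega)$ by integers $j$, in such a way that $j\le3^ki$. For each $j$ take three copies $X_{j1},X_{j2},X_{j3}$ of $X_i$ and a random vector $c_j\in\mathbb R^3$, all independent. In the formula for $F^k$, replace evaluation at $X_{i\omega}$ by integration against $\sum_{l=1}^3c_{jl}\delta_{X_{jl}}$.

Let $o=(e_1+e_2+e_3)/3$. If each $c_j$ is uniform on $\{e_1,e_2,e_3\}$, the result has the law of $F^k$. If each $c_j$ is uniform on the three points $2o-e_l$, it has the law of $F^{k+1}$.

We pass between these two laws by scalar replacements. Put

$$u=\tfrac12(e_2+e_3)-e_1,\qquad u'=\tfrac12(e_2-e_3).$$

Let $x\in\{0,1\}$ and $x'\in\{\pm\sqrt{2/3}\}$ both have mean $2/3$. They then have the same variance. Let $\epsilon$ be an independent symmetric sign, and give the $c_j$, in turn, the laws of

$$\begin{aligned}&o+(x-\tfrac23)u+x\epsilon u',\\ &o+(x'-\tfrac23)u+x'\epsilon u',\\ &o-(x'-\tfrac23)u-x'\epsilon u',\\ &o-(x-\tfrac23)u-x\epsilon u'.\end{aligned}$$

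The first and the last are the two uniform laws above. The first and third passages interchange $x$ and $x'$. In the second, note that $x'\epsilon$ is symmetric and independent of $x'$, because $|x'|$ is constant. So this passage only replaces $x'-\frac23$ by its negative.

In each passage, therefore, $c_j=c_j'+y_jc_j''$, where $(c_j',c_j'')$ is bounded and independent of $y_j$. One standardized two-point law of $y_j$ is exchanged for another. Our random vector is a multi-affine polynomial $\tilde F(y)$ of degree at most $M$, and its second moments never change. We go through the normal law in each passage, which requires six applications of Proposition 10.

To check (4.2), let $j$ correspond to $(i,\omega)$. Apply Lemma 9 to $\partial_j\tilde F(y^s)$. The independent variables are the triples of copies with indices other than $j$; everything else is absorbed into $X_0$. The coefficients have $L^q$-norms at most $C\sqrt q$, and $\sum_\omega\lambda_\omega^2=1$. Hence

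$$\|\partial_j\tilde F(y^s)\|_q\le Cq^M|\lambda_\omega|\Big(\sum_{S\ni i}\|f_S\|_q^2\Big)^{1/2}\le C\beta q^{2M}(2/3)^k(\log ei)^{-3M}.$$

Since $\log ej\le(1+2k)\log ei$, condition (4.2) holds with $\varepsilon=C\beta(3/4)^k$. This proves Theorem 6. $\square$

## 5. PROOF OF THEOREM 5

Theorem 6 turns any product of variables lying inside one $X_i$ into a single Gaussian variable. We use this to fuse the factors that meet at a vertex, treating many vertices at once.

Fix an orthonormal basis $\phi_1,\phi_2,\dots$ of the centred functions in $L^2[0,1]$. A *letter* is a pair $(A,l)$, where $A$ is a finite non-empty subset of $\mathbb N$ and $l\ge1$. A *word* $w$ is a non-empty set of letters with distinct sets $A$, whose union $V(w)$ has at most $m$ elements. A word has fewer than $M$ letters, and it splits into components as the underlying hypergraph does. Expand

$$F=\sum_wc_w\prod_{(A,l)\in w}\phi_l(\xi_A),\qquad c_w\in\mathbb R^N.$$

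By (2.6),

$$\sum_{w:\ i\in V(w)}|c_w|^2\le\beta^2(\log ei)^{-8M}.\tag{5.1}$$

For a connected word $b$, let $Z_b$ be the image of $\prod_{(A,l)\in b}\phi_l(\xi_A)$ under Definition 4. The $Z_b$ are independent standard normal variables, and

$$F^W=\sum_wc_w\prod_{b\text{ component of }w}Z_b.$$

First apply Theorem 6 to the variables $\xi_A$, $|A|\le m$, numbered in order of increasing maximum. The number $j$ of $A$ is at most $(\max A)^m$. So (2.6), with $i=\max A$, implies (2.8) with $C\beta$ in place of $\beta$. Thus $F$ is joined at cost $C\beta$ to

$$F_0=\sum_wc_w\prod_{a\in w}Z_{\{a\}}.$$

It remains to join $F_0$ to $F^W$. We may assume that only finitely many $c_w$ are non-zero. Indeed, truncation preserves (5.1), does not increase $v(\theta)$, and converges in $L^2$.

For each $k\ge0$ with $2^k$ not exceeding the largest vertex that occurs, consider the subsets of $[2^k,2^{k+1})\cap\mathbb N$ obtained by prescribing at most $m-1$ of the last $k$ binary digits. There are at most $(2k+1)^{m-1}$ of them. List all these sets as $I_1,\dots,I_{\bar\nu}$. One digit suffices to distinguish $i$ from any other integer in its dyadic range. Consequently,

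$$\text{if }c_w\neq0\text{ and }i\in V(w),\text{ then }I_\nu\cap V(w)=\{i\}\text{ for some }\nu.\tag{5.2}$$

Define partitions $\pi_\nu(w)$ of every word as follows. The partition $\pi_0(w)$ consists of singletons. To obtain $\pi_\nu(w)$, unite, for each $i\in I_\nu$, all blocks $b$ of $\pi_{\nu-1}(w)$ for which $V(b)\cap I_\nu=\{i\}$. All blocks are connected words, so we can put

$$F_\nu=\sum_wc_w\prod_{b\in\pi_\nu(w)}Z_b.$$

By (5.2), any two letters of $w$ with a common vertex eventually lie in one block. Hence $F_{\bar\nu}=F^W$. Different words give different square-free monomials, so all the $F_\nu$ have the same second moments.

Whether two blocks are united at a given step depends only on those two blocks. Induction on $\nu$ therefore gives:

$$\text{if }b\text{ is a union of blocks of }\pi_\nu(w),\text{ then }\pi_\nu(b)\text{ consists of these blocks.}\tag{5.3}$$

Fix $\nu\ge1$. For $i\in I_\nu$, let $X_i$ consist of the variables $Z_b$ with $V(b)\cap I_\nu=\{i\}$. Let $X_0$ consist of all the others. These families are independent. Each monomial of $F_{\nu-1}$ is a monomial in $X_0$ times non-constant square-free monomials in at most $m$ of the $X_i$. So $F_{\nu-1}$ has the form (2.7).

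By (5.3), the factor belonging to $X_i$ is

$$\chi_b=\prod_{b'\in\pi_{\nu-1}(b)}Z_{b'},$$

where $b$ is the block of $\pi_\nu(w)$ with $V(b)\cap I_\nu=\{i\}$. This factor depends on $b$ alone, and different blocks $b$ give orthonormal centred functions $\chi_b$. The variables $B_i(\chi_b)$ are thus independent, standard normal and independent of $X_0$. Their indices $b$ differ from all indices occurring in $X_0$. It follows that

$$F_{\nu-1}^B\ \text{ has the law of }\ F_\nu.$$

Suppose that $I_\nu\subset[2^k,2^{k+1})$. By hypercontractivity and (5.1), the kernels of $F_{\nu-1}$ satisfy

$$\Big(\sum_{S\ni i}\|f_S\|_q^2\Big)^{1/2}\le q^{M/2}\beta(\log ei)^{-4M}\le C\beta(k+1)^{-M}q^M(\log ei)^{-3M},\qquad i\in I_\nu.$$

Theorem 6 joins $F_{\nu-1}$ to $F_\nu$ at cost $C\beta(k+1)^{-M}$. Since $M\ge m+1$, (4.1) gives

$$\sum_{k\ge0}(2k+1)^{m-1}\,\ell_\theta\big(C\beta(k+1)^{-M}\big)\ll\ell_\theta(\beta).$$

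Gluing the couplings completes the proof. $\square$

## 6. PROOF OF THEOREM 1

For a kernel $h$ of order $m$, let $h^{(j)}(\xi^{[j]})$ be the sum of the terms of $h(\xi^{[m]})$ in (2.1) with $V(G)=[j]$. By symmetry,

$$\tbinom nm^{-1}U_n(h)-\mathbb Eh=\sum_{j=1}^m\tbinom mj\tbinom nj^{-1}U_n(h^{(j)}).\tag{6.1}$$

The definition of the rank gives $h_t^{(j)}=0$ for $j<r$, and $h_t^{(r)}=f_t$.

We first change the parameter. Put $\hat h_0=0$ and $\hat h_1=1$. For $0<u<1$ let $t=\inf\{s:\mu(s)\ge u\}$. Let $\hat h_u$ be the convex combination of $h_{t-}$ and $h_t$ that has mean $u$, taking $h_t$ if $\mu$ is continuous at $t$. Then $\hat h_u$ increases with $u$, and $\hat h_u^{(j)}=0$ for $j<r$.

For all $t$ and $l$ there are neighbouring points $u<u'$ of the grid $2^{-l}\mathbb Z\cap[0,1]$ with

$$u\le\mu(t)\le u',\qquad\hat h_u\le h_t\le\hat h_{u'}\ \text{ everywhere}.\tag{6.2}$$

Indeed, take $u\le\mu(t)<u'$, or the last interval if $\mu(t)=1$. With $\hat f_u=\hat h_u^{(r)}$, it follows that $f_t=\hat f_{\mu(t)}$ a.e.

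For $I=(u,u']$ put $\hat f_I=\hat f_{u'}-\hat f_u$. The increments of $\hat h$ over a partition are non-negative and sum to 1. Hence, by (2.1),

$$\|\hat f_I\|_2^2\le|I|,\qquad\sum_{I\text{ dyadic},\ |I|=2^{-l}}\big|\hat f_I(\xi^S)_G\big|\le2^M.\tag{6.3}$$

**The coupling.** Let $T$ be a dyadic interval of integers contained in $[2^k,2^{k+1})$. Let $I\subset(0,1]$ be a dyadic interval of length $2^{-l}$. Define

$$F_{T,I}=\frac{2^{-k(r-1)/2}}{(k+1)^{4M+1}(l+1)}\sum_{|S|=r,\ \max S\in T}\hat f_I(\xi^S).$$

Let $F$ be a vector formed from finitely many of these variables. Only hypergraphs with exactly $r$ vertices occur in it. An integer in $[2^k,2^{k+1})$ belongs to $k+1$ intervals $T$. So if $\max V(G)$ lies in this range, (6.3) gives

$$\|F_G\|_\infty^2\le C\,2^{-k(r-1)}(k+1)^{-8M-1}.$$

At most $C2^{k(r-1)}$ such hypergraphs contain a given vertex $i$, and none does unless $2^{k+1}>i$. Summing over $k$, we obtain (2.6) with $\beta=C$. Also $\|F_{T,I}\|_2\le C2^{k/2}$, by orthogonality. Theorem 5 therefore gives a coupling in which

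$$\|F_{T,I}-F_{T,I}^W\|_p\ll(k+1)^2\tag{6.4}$$

for all the chosen pairs $(T,I)$.

Using conditional distributions, we lift this to a coupling of $\xi=(\xi_A)$ and $K=(K_1,\dots,K_m)$. Both are elements of Polish spaces, since $K$ is determined by countably many Brownian motions. The set of their couplings is weakly compact. On this set the left side of (6.4) is continuous, because the marginals are fixed and each of the two variables can be approximated in $L^p$ by bounded continuous functions.

Hence one coupling satisfies (6.4) for all $T$, $I$ and $p$. We realize it on an extension of the given probability space.

The set $[n]$ is a disjoint union of at most $C\log en$ intervals $T$. If $u\in2^{-l}\mathbb Z\cap[0,1]$, then $(0,u]$ is a disjoint union of at most $l+1$ dyadic intervals of length at least $2^{-l}$. For such $u$, (6.4) yields

$$\|U_n(\hat f_u)-U_n(\hat f_u)^W\|_p\ll(l+1)^2\,n^{(r-1)/2}(\log en)^{4M+4}.\tag{6.5}$$

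**Identification of the limit.** Let $f$ be one of the kernels $\hat f_u$ or $\hat f_I$. By (2.2) and (2.5),

$$\Gamma_n(f)=\sum_k\frac1{k!}\sum_{j_1+\dots+j_k=r}\ \sum_{S_a\subset[n],\,|S_a|=j_a}\int f_{\mathbf j}\,dW_{S_1}\cdots dW_{S_k}.$$

By the symmetry of $f$, the terms with pairwise disjoint $S_1,\dots,S_k$ add up to $U_n(f)^W$. There are $O(n^{r-1})$ other terms. Each term has $L^2$-norm at most $C\|f\|_2$. Two terms are orthogonal unless their tuples of sets are permutations of each other. With hypercontractivity, we get

$$\|\Gamma_n(f)-U_n(f)^W\|_p\ll n^{(r-1)/2}\|f\|_2,\qquad\|\Gamma_n(f)\|_p\ll n^{r/2}\|f\|_2.\tag{6.6}$$

**The supremum.** For $p\ge4$, (6.3) and (6.6) give

$$\Big\|\max_{I\text{ dyadic},\ |I|=2^{-l}}|\Gamma_n(\hat f_I)|\Big\|_p\ll n^{r/2}2^{l/p-l/2}\le n^{r/2}2^{-l/4}.$$

By dyadic chaining, $u\mapsto\Gamma_n(\hat f_u)$ has a continuous version. Composing it with $\mu$ gives the right-continuous version of $\Gamma_n(f_t)$. Its largest oscillation $\omega_l$ on a closed dyadic interval of length $2^{-l}$ satisfies $\|\omega_l\|_p\ll n^{r/2}2^{-l/4}$.

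Take $l=\lceil4m\log_2n\rceil$ and $p=4+x+\log n$, and put

$$D_n(u)=\tbinom nm^{-1}U_n(\hat h_u)-u-\tbinom mr\tbinom nr^{-1}\Gamma_n(\hat f_u).$$

Lemma 9 gives $\|U_n(\hat h_u^{(j)})\|_p\ll n^{j/2}$. So the terms of (6.1) with $j>r$ are $\ll n^{-(r+1)/2}$ in $L^p$. Since $l+\log en\le Cp$, (6.5) and (6.6) now show that

$$\|D_n(u)\|_p\ll n^{-(r+1)/2},\qquad u\in2^{-l}\mathbb Z\cap[0,1].$$

By (6.2),

$$R_n\le\max_{u\in2^{-l}\mathbb Z\cap[0,1]}|D_n(u)|+2^{-l}+Cn^{-r}\omega_l.$$

As $(2^l+1)^{1/p}\le C$, we conclude that $\|R_n\|_p\le Cp^cn^{-(r+1)/2}$. Markov's inequality gives (2.4). The almost sure statement follows from the Borel–Cantelli lemma with $x=2\log n$. $\square$

For Corollary 2, make an affine change so that $0\le h\le1$. Then apply Theorem 1 with $h_t=0$ for $t<0$, $h_t=h$ for $0\le t<1$, and $h_t=1$ for $t\ge1$.

## 7. PROOF OF PROPOSITION 3

Let $\epsilon_A=\operatorname{sign}(\xi_A-\frac12)$ and $S=\{i_1,\dots,i_r\}$. If $r=1$, put $Y_{\mathbf i}=\epsilon_S$ and $f(\xi^S)=-\epsilon_S/2$.

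If $r\ge2$, put $Y_{\mathbf i}=\epsilon_S$ when $\epsilon_{\{i\}}=1$ for all $i\in S$, and $Y_{\mathbf i}=\operatorname{sign}(\xi_{\{i_1\}}-\xi_{\{i_2\}})$ otherwise. In this case let

$$f(\xi^S)=-\tfrac12\,\epsilon_S\prod_{i\in S}1\{\epsilon_{\{i\}}=1\}.$$

Averaging over the orderings of $S$ shows, in both cases, that

$$\mu_n(0)-\tfrac12=\tbinom nr^{-1}U_n(f)\quad\text{a.s.}$$

Every hypergraph occurring in $f(\xi^S)$ has $S$ as a member and is therefore connected. So the rank is $r$, we have $\binom mrf_0=f$, and $\Gamma_n(f)=K_r(f,\binom nr)$ is Gaussian.

The increment $U_{n+1}(f)-U_n(f)$ takes one fixed value with probability at least $1/2$. This value is $1/2$ if $r=1$, and $0$ if $r\ge2$. The increment $\Gamma_{n+1}(f)-\Gamma_n(f)$ is normal with variance $\binom n{r-1}\|f\|_2^2$. For a small $\delta'>0$ independent of $n$, it lies within $\delta'n^{(r-1)/2}$ of that value with probability at most $1/4$.

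Under any coupling, therefore, with probability at least $1/4$,

$$\tbinom nrR_n+\tbinom{n+1}rR_{n+1}\ge\delta'n^{(r-1)/2}.$$

This proves the proposition. $\square$
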